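# Streaming Robust PCA without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-one streaming robust PCA when the perturbation is not sparse. At time $t$ we see $x_t=uz_t+s_t\in\mathbb R^n$, where $u$ is a unit vector, $z_t$ is standard Gaussian, and $s_t$ is any deterministic vector with $\|s_t\|_\infty\le\rho/\sqrt n$. We show that $u$ can be recovered for every $\rho$, in one pass and $O(n)$ space. For nearly flat $u$, the minimax squared-sine error after $T$ samples is asymptotic to $\frac13(1-n^{-2})\rho^4/\log^2T$, uniformly in $n$. Our algorithm attains this constant, and for every other $u$ it stays within a factor $12/\pi^2$ of it. Behind the result is an area law. If the perturbations lie in a convex body, the smallest resolvable angle between two directions is the largest area of a section parallel to both, divided by $2\log T$.

## 1 Introduction

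Shi and Niranjan [2017] study how to recover $u$ from a stream $x_t=uz_t+s_t$ without storing the samples. They place two conditions on the deterministic perturbation $s_t$. The first is sparsity, which drives their analysis. The second is an entrywise bound $s_{\max}/\sqrt n$, which they regard as a harmless normalization.

We ask what the second condition is worth by itself. *If every entry of every sample may be perturbed, how accurately can $u$ be recovered?* Ordinary PCA is inconsistent here, since $s_t=(-1)^ts$ produces the covariance $uu^\top+ss^\top$. Thresholding has no clean entries to find. We show that recovery is nevertheless possible, and that the optimal error has a geometric description.

### 1.1 Our Contribution

Write $\rho$ for $s_{\max}$.

1. We give a one-pass, $O(n)$-space algorithm with squared-sine error $O(\rho^4/\log^2T)$. It needs no sparsity, no incoherence and no relation between $T$ and $n$. A lower bound for all estimators matches its leading constant as the incoherence parameter tends to 1, and is within a factor $12/\pi^2<1.22$ otherwise (Theorem 3.1).
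2. For perturbations in any convex body, we find the exact threshold for distinguishing two directions (Theorem 3.4).
3. For perturbations in the Euclidean ball of radius $\rho$, in fixed dimension, the minimax error over all unit vectors is asymptotic to $\frac{\pi^2}{8}(1-\frac1n)\rho^4/\log^2T$ (Theorem 3.5).

### 1.2 Related work

**PCA:** Streaming methods such as those of Mitliagkas et al. [2013] and Jain et al. [2016] converge to the top eigenvector of the perturbed covariance. Vaswani and Narayanamurthy [2017] bound the error of PCA under non-isotropic noise, with a term that does not decrease with the sample size. Awasthi et al. [2020] let an adversary see the Gaussian samples before perturbing them in $\ell_\infty$. Their upper bound also has such a term, and their lower bound matches it up to logarithmic factors. For deterministic perturbations, the whole question lies on this logarithmic scale.

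**Robust PCA:** The guarantees of Netrapalli et al. [2014] and Narayanamurthy and Vaswani [2018] limit the fraction of corruptions in each row and column. Shi and Niranjan [2017] limit only the number per sample, but their limit depends on the current error and is below one while that error exceeds $1/300$. These works obtain polynomial sample sizes. Our lower bound shows that this is impossible without sparsity.

**Deconvolution:** Identifying a line from a Gaussian latent variable observed with error is a question going back to Reiersøl [1950]. Belomestny et al. [2019] obtain logarithmic rates for a Gaussian covariance under i.i.d. noise of unknown law, subject to a condition on its characteristic function. The closest result is due to Kotekal [2024], who shows that the minimax squared error for the variance of scalar Gaussians with bounded unknown means has order $(\log\log T/\log T)^2$. Applied to finitely many projections, this gives the same rate for $u$ in fixed dimension, which is the best earlier bound we know. We remove the factor $(\log\log T)^2$, determine constants, and work in a stream of any dimension.

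We use Stein's identity [Stein, 1981] and inequalities of Jung [1901] and Pick [1922]. Comparing Gaussian mixtures through matched moments and Gauss quadrature is a standard technique; see Wu and Yang [2020].

## 2 Problem Setup

### 2.1 Model

We observe $x_t=uz_t+s_t$ for $t=1,\dots,T$, in dimension $n\ge2$. The loss of a unit vector $\hat u$ is $\alpha(\hat u,u)=1-\langle\hat u,u\rangle^2$. Space is measured in real numbers stored.

### 2.2 Notations and Assumptions

1. **Low-rank part:** $\|u\|_2=1$ and $z_t\overset{iid}{\sim}\mathcal N(0,1)$. We write $\mu=\sqrt n\|u\|_\infty$, but assume no bound on it.
2. **Perturbation:** the $s_t$ are deterministic and lie in a known convex body $K$. The main examples are
$$K_\infty=\{s:\|s\|_\infty\le\rho/\sqrt n\}\ \subset\ K_2=\{s:\|s\|_2\le\rho\}.$$

Throughout, $\rho>0$ is fixed, $T$ is sufficiently large, and
$$L=\log T,\qquad \delta=L^{-1/8},\qquad \Lambda=(1-\delta)L,\qquad \nu_n=\tfrac13(1-n^{-2}).$$
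In the plane, $|Q|$ denotes area and $q\wedge\xi=q_1\xi_2-q_2\xi_1$. The constant $C$ may change from line to line.

### 2.3 Algorithm

The algorithm starts from a rough direction $w$ and corrects it by solving two-dimensional problems. In such a problem we see $\xi=Uz+S\in\mathbb R^2$, with $S$ in a known compact convex set $Q$. We also have a guess $q$ for $U$ and a rough reading $p$ of $z$. The target is $c=q\wedge U$.

Let $\tilde Q=Q+[-\delta,\delta]^2$. Let $\hat z$ and $\ell$ be the midpoint and length of the interval
$$I=\{\zeta\in\mathbb R:\xi-\zeta q\in\tilde Q\},$$
both taken to be zero if $I$ is empty. Let $F$ be the fraction of the area of $\tilde Q$ in the half-plane $\{\xi':q\wedge\xi'\le q\wedge\xi\}$. Put
$$\theta=\Lambda(2F-1),\qquad \chi=e^{-\sqrt L\,p^2/2},$$
$$\mathsf N=\chi\,(\hat z+\sqrt L\,p)\sinh\theta,\qquad \mathsf D=\frac{2\Lambda}{|\tilde Q|}\,\chi\,\ell\cosh\theta.\tag{1}$$
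The *planar estimate* from a block of samples is $\hat c=\sum_t\mathsf N_t/\sum_t\mathsf D_t$, clipped to $[-\|q\|_\infty,\|q\|_\infty]$. We set $\hat c=0$ if $q=0$ or the denominator vanishes.

The weight $\sinh\theta$ favors samples whose line $\xi+\mathbb Rq$ splits $\tilde Q$ unevenly. The factor $\chi$ suppresses samples with $z$ so large that the error in $q$ would matter.

---
**Algorithm 1** Area-Weighted Streaming PCA

1. Set $H=\lceil L^3\rceil$, $B=\lfloor T/(H+1)\rfloor$ and $\hat\Delta=0\in\mathbb R^n$.
2. Keep the longest vector $x^*$ among the first $B$ samples. Set $w=x^*/\|x^*\|_2$.
3. **For** $h=1,\dots,H$:
   - Draw a pivot $i$ with probability $w_i^2$.
   - On the next $B$ samples, for all $j$ in parallel, compute the planar estimate $\hat c_{ij}$ with
   $$Q=[-\rho,\rho]^2,\quad q=\sqrt n\,(w_i,w_j),\quad \xi_t=\sqrt n\,(x_{t,i},x_{t,j}),\quad p_t=\langle w,x_t\rangle.$$
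   - Update $\hat\Delta_j\leftarrow\hat\Delta_j+\hat c_{ij}/(Hnw_i)$ for all $j$.
4. **Return** the unit vector $\hat u$ along $w+\hat\Delta$ (any unit vector if this sum is zero).
---

**Remark 2.1.** For a square, $F$ is an explicit piecewise quadratic function of $q\wedge\xi$. Each $j$ needs two running sums. So the algorithm uses $O(n)$ space and $O(n)$ elementary operations per sample.

## 3 Analysis

We state the results here and prove them in the appendix.

**Theorem 3.1.** *Let $K=K_\infty$.*

*(a) There are $C$ and $T_0$, depending only on $\rho$, such that for all $T\ge T_0$, all $n$, all $u$ and all perturbation sequences, Algorithm 1 satisfies*
$$\mathbb E\,\alpha(\hat u,u)\le\Big(\min\Big\{\mu^2,\frac{12}{\pi^2}\Big\}\,\nu_n+CL^{-1/8}\Big)\frac{\rho^4}{L^2}.$$

*(b) For every estimator, with no limit on space or time, there are a vector $u$ with $\mu\le1+3\rho^2/L$ and a perturbation sequence such that*
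$$\mathbb E\,\alpha(\hat u,u)\ge(\nu_n-o(1))\frac{\rho^4}{L^2}.$$
*Here $o(1)\to0$ as $T\to\infty$, uniformly in $n$.*

For nearly flat $u$, the sample complexity of reaching error $\epsilon\to0$ is therefore $\exp\big((1+o(1))\rho^2\sqrt{\nu_n/\epsilon}\big)$.

**Proof outline:** There are three parts. (1) Each planar estimate has error at most about $|Q|/(4L)$. (2) The errors for different pairs form a skew-symmetric matrix, which limits how they can add up. (3) For the lower bound, we build one law that is almost exactly consistent with several directions at once. We begin with the initialization.

**Lemma 3.1.** *Suppose $\|s_t\|_2\le\rho$ for all $t$. With probability at least $1-L^{-3}$, after replacing $u$ by $-u$ if necessary, Step 2 gives $w=\beta u+s^*/r$, where $s^*$ is one of the perturbations and*
$$r\ge\sqrt L/2,\qquad|\beta-1|\le\rho/r,\qquad 1-\langle w,u\rangle\le\rho^2/r^2.$$
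*On this event, let $\Delta=u-\langle w,u\rangle w$. For any $\hat\Delta$, Step 4 gives*
$$\sqrt{\alpha(\hat u,u)}\le\|\hat\Delta-\Delta\|_2+CL^{-3/2}.\tag{2}$$

### 3.1 Estimation in a Plane

The first ingredient bounds the error of the planar estimate. It must hold for all sizes of $q$, because we make no incoherence assumption.

**Theorem 3.2.** *Let $T/L^4\le B\le T$ and $q\ne0$. For $t\le B$, let $\xi_t=Uz_t+S_t$ and $p_t=\gamma z_t+a_t$, where only the $z_t$ are random. Suppose that $|a_t|\le C_0$ and $S_t\in Q_t\subset[-C_0,C_0]^2$, with $Q_t$ compact and convex. Suppose also that, for some $\beta$,*
$$|\gamma-1|\le C_0/L,\qquad|\beta-1|\le C_0/\sqrt L,\qquad\|\beta U-q\|_\infty\le C_0/\sqrt L.$$
*Compute (1) with $Q_t$ at time $t$, and let $A=\max_t|Q_t|$. With probability at least $1-L^{-3}$,*
$$|\hat c-q\wedge U|\le\frac{A}{4L}+C(1+\|q\|_\infty)L^{-9/8}.$$
*The error never exceeds $2\|q\|_\infty$. Both $C$ and the required size of $T$ depend only on $C_0$.*

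### 3.2 Indistinguishable Directions

All our lower bounds come from one construction. Let $K\subset\mathbb R\times\mathbb R^m$ be a convex body. Let $K'$ be its projection on $\mathbb R^m$, and let $\ell_K(y)$ be the length of the chord $\{a:(a,y)\in K\}$. Call $f:\mathbb R^m\to\mathbb R$ a *potential* if it is smooth, has minimum 0, has bounded gradient and Hessian, and grows at least linearly at infinity.

**Theorem 3.3.** *Let $v_1,\dots,v_J\in\mathbb R^m$ and $C_0>0$. Suppose there is a potential $f$ such that, whenever $f(y)\le1$,*
$$y\in\operatorname{int}K'\qquad\text{and}\qquad\max_{j,k}\,\langle v_j-v_k,\nabla f(y)\rangle<\ell_K(y).\tag{3}$$
*Then there are $\varepsilon_0>0$ and, for every large $T$, a law $P_T$ with the following property. For each $j$ and each $\tau$ with $|\tau-1|\le C_0/L$, there is a random $s\in K$, independent of $z\sim\mathcal N(0,1)$, such that the law of $\tau(1,v_j/L)z+s$ is within $T^{-1-\varepsilon_0}$ of $P_T$ in total variation.*

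### 3.3 The Area Law and the Euclidean Ball

For two hypotheses, the preceding theorems match for every convex body.

**Theorem 3.4.** *Fix a convex body $K\subset\mathbb R^n$, orthonormal vectors $e,v$, and $D>0$. Let $A$ be the supremum of the areas of the sections of $K$ by planes parallel to $\operatorname{span}(e,v)$. Let $u_\pm$ be the unit vectors along $e\pm Dv/(2L)$, so that their angle is asymptotic to $D/L$.*

*(a) If $D>A/2$, there is a test between $u_+$ and $u_-$ whose worst-case error probability tends to 0.*

*(b) If $D<A/2$, every test has worst-case error probability at least $1/2-o(1)$.*

For the ball, they determine the risk over the whole sphere.

**Theorem 3.5.** *For every fixed $n$,*
$$\lim_{T\to\infty}L^2\,\inf_{\hat u}\ \sup_{\|u\|_2=1,\ s_1,\dots,s_T\in K_2}\mathbb E\,\alpha(\hat u,u)=\frac{\pi^2}{8}\Big(1-\frac1n\Big)\rho^4.$$

## 4 Conclusion and Future Work

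An amplitude bound alone is enough for consistent streaming PCA, and linear space costs nothing in the leading constant when $u$ is nearly flat. Three points remain open.

1. For the cube and fixed $\mu>1$, we locate the minimax constant only between $\nu_n$ and $\min\{\mu^2,12/\pi^2\}\nu_n$. We suspect that the lower value is correct.
2. We treat only rank one.
3. The remainders decay slowly. The theorems describe asymptotic limits, and we make no claim about performance at practical sample sizes.

## References

P. Awasthi, X. Chen, and A. Vijayaraghavan. Estimating principal components under adversarial perturbations. *arXiv:2006.00602*, 2020.

D. Belomestny, M. Trabs, and A. B. Tsybakov. Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli*, 25, 2019.

P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In *COLT*, 2016.

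H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123, 1901.

S. Kotekal. Variance estimation in compound decision theory under boundedness. In *NeurIPS*, 2024.

I. Mitliagkas, C. Caramanis, and P. Jain. Memory limited, streaming PCA. In *NIPS*, 2013.

P. Narayanamurthy and N. Vaswani. Nearly optimal robust subspace tracking. In *ICML*, 2018.

P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In *NIPS*, 2014.

G. Pick. Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen. *Z. Angew. Math. Mech.*, 2, 1922.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 1950.

Y. Shi and U. N. Niranjan. Streaming robust PCA. In *10th NIPS Workshop on Optimization for Machine Learning*, 2017.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

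N. Vaswani and P. Narayanamurthy. Finite sample guarantees for PCA in non-isotropic and data-dependent noise. *arXiv:1709.06255*, 2017.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

*Proof.* We have $B\ge T/L^4$ and $\Pr(|z_t|\ge\sqrt L)\ge1/(C\sqrt{TL})$. So, with probability at least $1-L^{-3}$, some $t\le B$ has $|z_t|\ge\sqrt L$. Then $r=\|x^*\|_2\ge\sqrt L-\rho$.

Write $x^*=uz^*+s^*$ and $\beta=z^*/r$. Changing the signs of $u$ and of all the $z_t$ if needed, we may assume $\beta\ge0$. The later $z_t$ remain independent standard Gaussians. The triangle inequality gives $|\beta-1|\le\rho/r$.

Let $\gamma=\langle w,u\rangle$, which is positive. The component $w-\gamma u$ has norm at most $\rho/r$, so $1-\gamma\le1-\gamma^2\le\rho^2/r^2$. Finally,
$$w+\Delta=\lambda u+(1-\gamma)(w-\gamma u),\qquad\lambda=1+\gamma(1-\gamma)\ge1.$$
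Hence
$$\sqrt{\alpha(\hat u,u)}=\operatorname{dist}(u,\mathbb R\hat u)\le\|\lambda u-w-\hat\Delta\|_2\le\|\hat\Delta-\Delta\|_2+\rho^3/r^3.\qquad\square$$

### 5.2 Proof of Theorem 3.2

*Proof.* Write $|q|=\|q\|_\infty$, $c=q\wedge U$ and $\omega_t=\chi_t\cosh\theta_t$. Then $\chi_t\le\omega_t\le e^\Lambda\chi_t$. The hypotheses give
$$|c|=\frac{|q\wedge(\beta U-q)|}{\beta}\le\frac{C|q|}{\sqrt L},\qquad\ell_t\le\frac C{|q|},$$
$$|z_t|\le C(1+|p_t|),\qquad|\hat z_t|\le C\Big(1+\frac1{|q|}\Big)(1+|p_t|).\tag{4}$$
In particular $|c|\le|q|$. So clipping cannot increase the error, and the clipped error is at most $2|q|$.

**Step 1: an identity.** We have $q\wedge\xi_t=cz_t+q\wedge S_t$. By Fubini's theorem, $F_t$ is a Lipschitz function of $z_t$ with derivative $c\ell_t/|\tilde Q_t|$ almost everywhere. Apply Stein's identity $\mathbb E[z\psi(z)]=\mathbb E[\psi'(z)]$ to $\psi=\chi_t\sinh\theta_t$. It shows that the independent variables
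$$M_t=\chi_t(z_t+\gamma\sqrt L\,p_t)\sinh\theta_t-c\,\mathsf D_t$$
have mean zero. Moreover,
$$\mathsf N_t-c\,\mathsf D_t=M_t+\chi_t\sinh\theta_t\,\big[\hat z_t-z_t+(1-\gamma)\sqrt L\,p_t\big].\tag{5}$$

**Step 2: concentration.** Let $\Omega=\sum_t\mathbb E\,\omega_t$. Since $\Pr(|p_t|\le L^{-1/4})\ge L^{-1/4}/C$, we have
$$\Omega\ge\sum_t\mathbb E\chi_t\ge T/L^5.$$
By (4) and $|\tilde Q_t|\ge4\delta^2$, we have $|M_t|\le CL(1+|p_t|)\omega_t$. As $(1+|p_t|)^2\chi_t\le C$, it follows that $M_t^2\le CL^2e^\Lambda\omega_t$. Also $\omega_t^2\le e^\Lambda\omega_t$. By Chebyshev's inequality,
$$\Big|\sum_tM_t\Big|\le\frac\Omega L\qquad\text{and}\qquad\sum_t\omega_t\ge\frac\Omega2,\tag{6}$$
except with probability at most $CL^4e^\Lambda/\Omega\le CL^9e^{-L^{7/8}}\le L^{-3}$.

**Step 3: the bias.** Call $t$ *regular* if $|p_t|\le3L^{1/4}$. For such $t$, the point
$$\xi_t-(z_t/\beta)q=S_t+(z_t/\beta)(\beta U-q)$$
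is within $CL^{-1/4}\le\delta/2$ of $Q_t$ in $\ell_\infty$. So $I_t$ contains the interval of radius $\delta/(2|q|)$ about $z_t/\beta$. Consequently $\ell_t\ge\delta/|q|$, and the bracket in (5) is at most $\ell_t/2+CL^{-1/4}$ in absolute value.

For any other $t$, the factor $\chi_t$ gives $(1+|p_t|)\omega_t\le T^{-3}$.

Assume (6), and let $\Omega'=\sum_{\rm regular}\omega_t$. Then $\Omega'\ge\Omega/3\ge1$. Put $\Sigma=\sum_{\rm regular}\ell_t\omega_t$, so that $\Sigma\ge\delta\Omega'/|q|$. From (4)–(6) and $|\tilde Q_t|\le A+C\delta$,
$$\Big|\sum_t(\mathsf N_t-c\,\mathsf D_t)\Big|\le\frac\Sigma2+CL^{-1/4}\Big(1+\frac1{|q|}\Big)\Omega',\qquad\sum_t\mathsf D_t\ge\frac{2\Lambda\,\Sigma}{A+C\delta}.$$
Dividing, we obtain
$$|\hat c-c|\le\frac{A+C\delta}{2\Lambda}\Big(\frac12+C(1+|q|)L^{-1/8}\Big),$$
which gives the claim. $\square$

### 5.3 Proof of Theorem 3.3

*Proof.* We first build a law that has an exact representation for every $j$, but with unbounded perturbations. We then move the perturbations into $K$ using Lemma 5.1 below.

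**Step 1: room inside $K$.** The chord endpoints are continuous on $\operatorname{int}K'$, and the open chords over this set lie in $\operatorname{int}K$. By compactness, (3) holds on $\mathcal Y=\{f\le1+2\varepsilon\}$ for some $\varepsilon\in(0,1)$.

For $y\in\mathcal Y$, let $g_0(y)$ be the midpoint of the chord plus the average of $\max_j\langle v_j,\nabla f(y)\rangle$ and $\min_j\langle v_j,\nabla f(y)\rangle$. By (3), every point $(g_0(y)-\langle v_j,\nabla f(y)\rangle,\,y)$ lies in $\operatorname{int}K$.

Approximate $g_0$ uniformly on $\mathcal Y$ by a smooth, compactly supported $g$, and put $g_j=g-\langle v_j,\nabla f\rangle$. Each $g_j$ is Lipschitz. For a close enough approximation there is $r>0$ such that
$$K\text{ contains the ball of radius }r\text{ about }(g_j(y),y)\quad\text{for all }j\text{ and all }y\in\mathcal Y.\tag{7}$$

**Step 2: the common law.** Fix a small $\eta>0$, depending only on the objects above. Constants below may depend on $\eta$. Put
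$$b=1+3C_0+2\max_j\|v_j\|_2^2/\eta,\qquad\sigma^2=1+b/L.$$
Take independent variables: $Y_0$ with density proportional to $e^{-Lf}$, $\zeta\sim\mathcal N(0,\sigma^2)$, and $Z_0\sim\mathcal N(0,\eta I/L)$. Let $P_T$ be the law of
$$X=(g(Y_0)+\zeta,\ Y_0+Z_0).$$

Fix $j$ and $\tau$, and write $v=v_j$. The vector $Z=Z_0-v\zeta/L$ has covariance $\Gamma/L$, where $\Gamma=\eta I+\sigma^2vv^\top/L$. Its covariance with $\zeta$ is $-\sigma^2v/L$. Hence $\zeta+\sigma^2v^\top\Gamma^{-1}Z$ is a Gaussian independent of $(Y_0,Z)$, with variance
$$\sigma^2-\sigma^4v^\top\Gamma^{-1}v/L=:\tau^2+b'/L.$$
Our choice of $b$ gives $1\le b'\le2b$ for large $T$. We may therefore write this Gaussian as $\tau z+\sqrt{b'/L}\,G$, where $z$ and $G$ are standard Gaussians, independent of each other and of $(Y_0,Z)$. Substitution gives
$$X=(\tau z+a)\,(1,v/L)+(0,Y),\tag{8}$$
where
$$a=g(Y_0)-\sigma^2v^\top\Gamma^{-1}Z+\sqrt{b'/L}\,G,\qquad Y=Y_0-vg(Y_0)/L+Z.$$
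The pair $(a,Y)$ is independent of $z$.

**Step 3: $Y$ rarely leaves $\mathcal Y$.** Since $f$ is Lipschitz with minimum 0, we have $\int e^{-Lf}\ge L^{-m}/C$. Since $e^{-f}$ is integrable,
$$\Pr(f(Y_0)>1+\varepsilon)\le CL^mT^{-1-\varepsilon}.$$
If $f(Y_0)\le1+\varepsilon$ and $Y\notin\mathcal Y$, then $\|Z\|_2\ge\varepsilon/(2\operatorname{Lip}f)$. For small $\eta$ this has probability at most $T^{-2}$. Thus $\Pr(Y\notin\mathcal Y)\le CL^mT^{-1-\varepsilon}$.

**Step 4: the law of $a$ given $Y=y\in\mathcal Y$.** All bounds in this step are uniform in $y$ and $\tau$. Put $Z(y_0)=y-y_0+vg(y_0)/L$. The conditional density of $Y_0$ is proportional to $e^{-LV}$, where
$$V(y_0)=f(y_0)+\tfrac12Z(y_0)^\top\Gamma^{-1}Z(y_0).$$
Because $g$ has compact support, $\nabla^2V=\nabla^2f+I/\eta+O(1/L)$ on all of $\mathbb R^m$. For small $\eta$ we thus have $I\preceq\nabla^2V\preceq CI$. If $y^*$ is the minimizer of $V$, the conditional density of $\sqrt L(Y_0-y^*)$ at a point $x$ is therefore at most $Ce^{-\|x\|_2^2/2}$.

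The equation $\nabla V(y^*)=0$ gives $\Gamma^{-1}Z(y^*)=\nabla f(y^*)+O(1/L)$. In particular,
$$\|y-y^*\|_2\le\eta\operatorname{Lip}f+O(1/L).$$
The function $h(y_0)=g(y_0)-\sigma^2v^\top\Gamma^{-1}Z(y_0)$ is $C$-Lipschitz, and $h(y^*)=g_j(y^*)+O(1/L)$. So $|h(y^*)-g_j(y)|\le r/2$ if $\eta$ is small. Conditionally on $Y=y$,
$$a=h(y^*)+\sqrt{b'/L}\,(W_0+G),\qquad W_0=\sqrt{L/b'}\,\big(h(Y_0)-h(y^*)\big).$$
Here $W_0$ is independent of $G$, and the density bound gives $\mathbb E\,e^{W_0^2/C_1}\le C_1$ for a constant $C_1$.

**Step 5: replacement.** For each $y\in\mathcal Y$, apply Lemma 5.1 with $k=\lceil3L/\log L\rceil$ and $\lambda=\sqrt{b'/L}/\tau$. Put $a'=h(y^*)+\sqrt{b'/L}\,W'$. Its law depends measurably on $y$, since quadrature nodes and weights are continuous functions of the moments.

The conditional laws of $\tau z+a$ and $\tau z+a'$ differ by at most $(C/L)^k\le T^{-2}$ in total variation. Also $|a'-h(y^*)|\le C\sqrt{k/L}\to0$.

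When $Y\in\mathcal Y$, set $s=(a',\,Y+a'v/L)$. This lies in $K$ by (7). Otherwise let $s$ be a fixed point of $K$. By (8) and Step 3, the law of $\tau(1,v/L)z+s$ is within $CL^mT^{-1-\varepsilon}$ of $P_T$. Take $\varepsilon_0=\varepsilon/2$. $\square$

**Lemma 5.1.** *Let $W=W_0+G$, where $G\sim\mathcal N(0,1)$ is independent of $W_0$ and $\mathbb E\,e^{W_0^2/C_1}\le C_1$. There is $C=C(C_1)$ with the following property. For every $k\ge1$ there is a variable $W'$ with $|W'|\le C\sqrt k$ such that, for an independent $z\sim\mathcal N(0,1)$ and $0<\lambda\le1/C$,*
$$\mathrm{TV}(z+\lambda W,\ z+\lambda W')\le(C\lambda)^{2k}.$$

*Proof.* Let $W'$ follow the $k$-point Gauss quadrature rule of $W$. This is a probability law with the same moments as $W$ through order $2k-1$.

Fix a node $x_0$, and let $P$ be a polynomial of degree $k-1$ vanishing at the other nodes. Then
$$x_0=\frac{\mathbb E[WP(W)^2]}{\mathbb E[P(W)^2]}.$$
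Put $\phi(x)=\mathbb E\,P(x+G)^2$, and scale $P$ so that $\phi(0)=1$. Expanding in Hermite polynomials gives $\mathbb E\,P'(x+G)^2\le k\phi(x)$. By Cauchy–Schwarz, $|\phi'|\le2\sqrt k\,\phi$, and hence $|\log\phi(x)|\le2\sqrt k|x|$. By Stein's identity,
$$|x_0|=\frac{|\mathbb E[W_0\phi(W_0)+\phi'(W_0)]|}{\mathbb E\,\phi(W_0)}\le\mathbb E_\phi|W_0|+2\sqrt k,$$
where $\mathbb E_\phi$ denotes expectation after reweighting by $\phi(W_0)$. Two uses of Jensen's inequality give
$$e^{\sqrt k\,\mathbb E_\phi|W_0|}\le\mathbb E_\phi\,e^{\sqrt k|W_0|}\le e^{2\sqrt k\,\mathbb E|W_0|}\ \mathbb E\,e^{3\sqrt k|W_0|}\le e^{Ck}.$$
Thus $|x_0|\le C\sqrt k$.

The density of $z+\lambda W$ relative to $\mathcal N(0,1)$ is $\sum_i\lambda^i\,\mathbb E[W^i]\,\mathrm{He}_i/i!$, and likewise for $W'$. We have $\mathbb E|\mathrm{He}_i(z)|\le\sqrt{i!}$. For $i\ge2k$, both $\mathbb E|W|^i$ and $\mathbb E|W'|^i$ are at most $(C\sqrt i)^i$. So both series converge absolutely in $L^1$ for small $\lambda$. Their terms with $i<2k$ agree, and the remaining terms contribute at most $\sum_{i\ge2k}(C\lambda)^i$. Enlarging $C$ finishes the proof. $\square$

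### 5.4 Proof of Theorem 3.1

The proof uses Lemmas 5.2–5.4, which follow it.

*Proof of (a).* Condition on the first block, and assume the event of Lemma 3.1. Its complement contributes at most $L^{-3}$ to the risk.

For a pair $(i,j)$, put $q_{ij}=\sqrt n(w_i,w_j)$ and $U=\sqrt n(u_i,u_j)$. Theorem 3.2 applies with $A=4\rho^2$ and with $C_0$ depending only on $\rho$. (If $q_{ij}=0$, the estimate is exact.) The targets $c_{ij}=n(w_iu_j-w_ju_i)$ satisfy
$$\frac1n\sum_iw_ic_{ij}=\Delta_j.$$
We will also use $\sum_{i,j}\|q_{ij}\|_\infty^2\le2n^2$.

For each block $h$, let $\hat c^{\,h}_{ij}$ be the estimate that would be computed if the pivot were $i$. Exchanging $i$ and $j$ preserves the interval $I$ and replaces $F$ by $1-F$. So the matrix $\hat c^{\,h}$ is skew-symmetric.

Let $\bar\Delta$ be the expectation of $\hat\Delta$ over the pivots, given all the samples. Then
$$\bar\Delta_j=\frac1{Hn}\sum_{h,i}w_i\hat c^{\,h}_{ij}.$$
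The pivots are independent, so
$$\mathbb E\|\hat\Delta-\bar\Delta\|_2^2\le\frac1{H^2n^2}\sum_{h,i,j}\mathbb E(\hat c^{\,h}_{ij})^2\le\frac2H.$$

Clip each entry of $\hat c^{\,h}-c$ to $[-\rho^2/L,\rho^2/L]$. This gives a decomposition
$$\hat c^{\,h}-c=\frac{\rho^2}LE^h+\tilde E^h,$$
where $E^h$ is skew-symmetric with entries in $[-1,1]$. By Theorem 3.2,
$$\mathbb E\|\tilde E^h\|_F^2\le C\sum_{i,j}(1+\|q_{ij}\|_\infty)^2(L^{-9/4}+L^{-3})\le Cn^2L^{-9/4}.$$
No union bound over coordinates is needed. With $\kappa$ as in Lemma 5.2, Minkowski's inequality yields
$$\big(\mathbb E\|\hat\Delta-\Delta\|_2^2\big)^{1/2}\le\kappa(w)\frac{\rho^2}L+CL^{-9/8}.$$
Finally, $\kappa(w)\le\kappa(u)+\|w-u\|_2\le\kappa(u)+CL^{-1/2}$. The claim follows from (2) and Lemma 5.2. $\square$

*Proof of (b).* First fix $n$. Use $e=\mathbf 1/\sqrt n$ as the first coordinate axis. On $e^\perp$, define the norm
$$N(y)=\sqrt n\,(\max_iy_i-\min_iy_i).$$
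The projection of $K_\infty$ on $e^\perp$ is $\{N\le2\rho\}$, and its chord length is $\ell_K(y)=2\rho-N(y)$.

Fix $0<D<2\rho^2$. Let $v_1,\dots,v_n$ be the cyclic shifts of the vector with entries $Dn^{-3/2}(i-\frac{n+1}2)$, $i=1,\dots,n$. The entries of a difference of two distinct shifts take two values, which are $D/\sqrt n$ apart. Hence
$$N(v_j-v_k)=D\ \ (j\ne k),\qquad\sum_jv_j=0,\qquad\|v_j\|_2^2=\frac{D^2\nu_n}4,\qquad\sqrt n\|v_j\|_\infty\le\rho^2.\tag{9}$$

For a large even integer $d$, consider the norm $\tilde N(y)=\sqrt n\big(\sum_{i<i'}|y_i-y_{i'}|^d\big)^{1/d}$. It is smooth away from 0, it is at least $N$, and $D'=\max_{j,k}\tilde N(v_j-v_k)<2\rho^2$.

Since $\int_0^{2\rho}(2\rho-x)\,dx=2\rho^2>D'$, Lemma 5.3 supplies a function $\varphi$ for $\ell_0(x)=2\rho-x$ and $D'$. Then $f=\varphi\circ\tilde N$ is a potential. On $\{f\le1\}$ we have $N<2\rho$ and
$$\langle v_j-v_k,\nabla f\rangle\le D'\varphi'(\tilde N)<2\rho-\tilde N\le\ell_K.$$
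So (3) holds. Lemma 5.4, with $R$ the identity, gives risk at least $(1-o(1))D^2\nu_n/(4L^2)$. By (9), all entries of $\sqrt n(e+v_j/L)$ lie within $\rho^2/L$ of 1. The normalized vectors therefore have $\mu\le1+3\rho^2/L$. Letting $D\uparrow2\rho^2$ proves (b) for fixed $n$.

For uniformity, fix $\varepsilon\in(0,1)$ and choose $n_0$ with $\nu_{n_0}\ge(1-\varepsilon)/3$. For $n\ge n_0/\varepsilon$, split the coordinates into $n_0$ groups whose sizes differ by at most one. Let $R:\mathbb R^{n_0}\to\mathbb R^n$ copy the $i$-th coordinate to the whole $i$-th group and multiply by $\sqrt{n_0/n}$.

The map $R$ sends the cube $K_\infty$ of dimension $n_0$ into that of dimension $n$, and $\sigma_{\min}(R)^2\ge1-\varepsilon$. For the $n_0$-dimensional construction, the entries of $\sqrt n\,R(e+v_j/L)$ again lie within $\rho^2/L$ of 1. So the bound on $\mu$ persists, and Lemma 5.4 applies with $C_0=2\rho^2$. It gives risk at least
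$$(1-o(1))(1-\varepsilon)^2\frac{D^2}{12L^2},$$
uniformly over these $n$. Only finitely many smaller $n$ remain, and they are already covered. Since $\nu_n\le1/3$, and $\varepsilon$ and $D<2\rho^2$ are arbitrary, the proof is complete. $\square$

**Lemma 5.2.** *Let $\kappa(x)=\max_E\|Ex\|_2/n$, where $E$ ranges over skew-symmetric matrices with entries in $[-1,1]$. Then $\kappa$ is a seminorm bounded by $\|\cdot\|_2$, and every unit vector $u$ satisfies $\kappa(u)^2\le\min\{\mu^2,12/\pi^2\}\,\nu_n$.*

*Proof.* The first claim follows from $\|E\|_2\le n$.

The function $\kappa$ is convex and invariant under sign changes of coordinates. So $\kappa(u)\le\mu\,\kappa(\mathbf 1)/\sqrt n$. For a unit vector $v$ with sorted entries $v_{(1)}\le\dots\le v_{(n)}$,
$$v^\top E\mathbf 1\le\sum_{i<j}|v_i-v_j|=\sum_i(2i-n-1)v_{(i)}\le\sqrt{n(n^2-1)/3}.$$
This gives $\kappa(u)^2\le\mu^2\nu_n$.

Pick's inequality [Pick, 1922] states that every such $E$ satisfies $\|E\|_2\le\cot x$, where $x=\pi/(2n)$. Using $x\cot x\le1-x^2/3$ and $x\le\pi/4$,
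$$\cot^2x\le\frac1{x^2}-\frac23+\frac{x^2}9\le\frac4{\pi^2}(n^2-1).$$
This gives $\kappa(u)^2\le(12/\pi^2)\nu_n$. $\square$

**Lemma 5.3.** *Let $\ell_0$ be continuous and positive on $[0,x_0)$, with $\int_0^{x_0}\ell_0>D>0$. There is a smooth nondecreasing $\varphi$ on $[0,\infty)$, zero near 0 and eventually of slope 1, such that $\varphi(x)\le1$ implies both $x<x_0$ and $D\varphi'(x)<\ell_0(x)$.*

*Proof.* Choose $x_1<x_0$ with $\int_0^{x_1}\ell_0>D$. Choose a smooth $\varphi'\ge0$ that vanishes near 0, stays strictly below $\ell_0/D$ on $[0,x_1]$, has integral greater than 1 there, and eventually equals 1. Integrate it from 0. $\square$

**Lemma 5.4.** *In the setting of Theorem 3.3, suppose $\sum_jv_j=0$ and $\|v_j\|_2=r_0$ for all $j$. Let $R$ be an injective linear map, and suppose the vectors $u_j=\tau_jR(1,v_j/L)$ have unit norm, with $|\tau_j-1|\le C_0/L$. Then every estimator has risk at least*
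$$(1-o(1))\,\sigma_{\min}(R)^2\,r_0^2/L^2-T^{-\varepsilon_0}$$
*for some $u_j$ and some deterministic perturbations in $R(K)$. The $o(1)$ does not depend on $R$.*

*Proof.* Under hypothesis $j$, draw the perturbations independently as in Theorem 3.3 and apply $R$. The law of the whole stream is then within $T^{-\varepsilon_0}$ of a law that does not depend on $j$.

The average second-moment matrix of the vectors $(1,v_j/L)$ is block diagonal. Its largest eigenvalue is 1, and the others sum to $r_0^2/L^2$. Applying $R$ multiplies each ordered eigenvalue by at least $\sigma_{\min}(R)^2$. Hence every unit vector $\hat u$ satisfies
$$\frac1J\sum_j\alpha(\hat u,u_j)=\frac1J\sum_j\operatorname{dist}(u_j,\mathbb R\hat u)^2\ge\big(\min_j\tau_j^2\big)\,\sigma_{\min}(R)^2\,\frac{r_0^2}{L^2}.$$
Take expectations under the common law. Since $0\le\alpha\le1$, returning to the true laws costs at most $T^{-\varepsilon_0}$. The perturbations are independent of the $z_t$, so some deterministic sequence has risk at least the average. $\square$

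### 5.5 Proof of Theorem 3.4

*Proof.* (a) Let $\Pi$ be the orthogonal projection on $\operatorname{span}(e,v)^\perp$. Under both hypotheses, $\Pi x_t=\Pi s_t$. So the section
$$Q_t=\{(\langle e,s\rangle,\langle v,s\rangle):s\in K,\ \Pi s=\Pi x_t\}$$
is deterministic, is known to the test, and has area at most $A$.

Apply Theorem 3.2 with $q=(1,0)$, $\beta=1$, $p_t=\langle e,x_t\rangle$ and $\xi_t=(\langle e,x_t\rangle,\langle v,x_t\rangle)$. The target is $c=\pm(1+o(1))D/(2L)$. With probability at least $1-L^{-3}$, the error is at most $(A+o(1))/(4L)$. Since $D>A/2$, the sign of $\hat c$ identifies the hypothesis.

(b) Choose a section $Q$ of area greater than $2D$, with coordinates $(a,y)$ along $(e,v)$. Let the line $y=y_1$ bisect its area. On each side of $y_1$, the chord length integrates to more than $D$. Apply Lemma 5.3 on each side, and join the two functions at $y_1$, near which both vanish.

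The result is a potential satisfying (3) for $Q$ and $v_\pm=\pm D/2$. Draw the perturbations independently in this section, as in Theorem 3.3. The two laws of the stream are then within $2T^{-\varepsilon_0}$ in total variation, which proves the claim. $\square$

### 5.6 Proof of Theorem 3.5

*Proof.* **Upper bound.** Obtain $w$ as in Lemma 3.1. Fix $\varepsilon\in(0,1)$ and an $\varepsilon$-net $\mathcal V$ of the unit sphere of $w^\perp$, of size at most $(3/\varepsilon)^n$.

For each $v\in\mathcal V$, compute a planar estimate $\hat c_v$ on the remaining samples. Take $q=(1,0)$, $p_t=\langle w,x_t\rangle$, $\xi_t=(\langle w,x_t\rangle,\langle v,x_t\rangle)$, and let $Q$ be the disc of radius $\rho$. The target is $\langle v,\Delta\rangle$. By Theorem 3.2 with $\beta=1$, with probability $1-O(L^{-3})$ the vector $\Delta$ lies in
$$\Big\{y\in w^\perp:|\langle v,y\rangle-\hat c_v|\le(1+\varepsilon)\frac{\pi\rho^2}{4L}\ \text{ for all }v\in\mathcal V\Big\}.$$
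This set has diameter at most $\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\pi\rho^2}{2L}$.

Jung's theorem [Jung, 1901] states that a set of diameter $d$ in $\mathbb R^{n-1}$ lies in a ball of radius $d\sqrt{(n-1)/(2n)}$. Let $\hat\Delta$ be the center of the smallest enclosing ball, or 0 if the set is empty. By (2), the upper limit of $L^2$ times the risk is at most
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\,\frac{n-1}{2n}\cdot\frac{\pi^2\rho^4}4.$$
Let $\varepsilon\to0$.

**Lower bound.** The chord length of $K_2$ is $2\sqrt{\rho^2-\|y\|_2^2}$, and
$$\int_0^\rho2\sqrt{\rho^2-x^2}\,dx=\frac{\pi\rho^2}2.$$
Fix $0<D<\pi\rho^2/2$. Let $v_1,\dots,v_n\in\mathbb R^{n-1}$ be the vertices of a centered regular simplex with edge length $D$, so that $\|v_j\|_2^2=D^2(n-1)/(2n)$.

With $\varphi$ from Lemma 5.3, the potential $f(y)=\varphi(\|y\|_2)$ satisfies (3). Lemma 5.4 gives risk at least $(1-o(1))D^2(n-1)/(2nL^2)$. Letting $D\uparrow\pi\rho^2/2$ matches the upper bound. $\square$
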